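# Optimal Finite-State Backoff for Deadline-Constrained Slotted ALOHA with Multiple-Packet Reception

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ saturated users share a slotted channel that decodes up to $M<N$ simultaneous packets. Each packet is sent at most once, and it expires after $D$ slots at the head of its queue. Zhang, Lo, Shu and Li found the memoryless access rule with the largest successful delivery probability (SDP). We find the best rule with $K$ states of memory, for independent stationary users that neither sense the channel nor read the age of a packet. For every $K\le D$, the SDP is maximized over all common randomized $K$-state automata by tossing a coin in each slot and transmitting at the $K$th head, and the optimal bias is unique. The proof rests on a sharp inequality for absorption times of Markov chains truncated at a deadline, which strengthens the classical extremal properties of the Erlang law. For fixed $N,M$ and $D\to\infty$, we also determine the least loss probability up to a factor $1+o(1)$. Each bit of memory divides the loss by $2^M$ while $K=o(\ln D)$, and unlimited memory is matched exactly when $K/\ln D\to\infty$.

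## 1 Introduction

### 1.1 Motivation

A packet with a deadline and a single transmission can be lost in two ways: it may expire unsent, or it may collide. Zhang, Lo, Shu and Li [1] balanced these risks for slotted ALOHA with multiple-packet reception (MPR). If all users transmit with probability $\tau$ in each slot, the SDP is

$$
\big(1-(1-\tau)^D\big)f(\tau),\qquad f(r):=\sum_{i=0}^{M-1}\binom{N-1}{i}r^i(1-r)^{N-1-i}, \tag{1}
$$

and they proved that it has a unique maximizer.

A memoryless user is poorly suited to this task. To make expiry rare, it must send most packets long before they are due. The next packet then starts contending early, which raises the load. A user that counts slots can wait until the deadline, but it needs $D$ states to do so.

This suggests a question: what is the most reliable access rule with $K$ states, and how much reliability does each state buy? The candidates include arbitrary Markov chains, with branches, cycles and dormant states. The SDP is a rational function of about $K^2$ parameters, and its degree grows with $D$ and $N$.

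### 1.2 Contribution

We answer the question in the model of Section 2, where users are independent and do not sense the channel. The *$K$-state counter with bias $p$* is the rule that, for each packet, tosses a coin with head probability $p$ in every slot and transmits at the $K$th head.

- We prove an inequality for Markov chains with $K\le D$ non-absorbing states. Among all such chains with a given probability of absorption by time $D$, the counter has the largest mean absorption time truncated at $D$ (Theorem 4).
- We deduce that a counter maximizes the SDP over all common $K$-state automata, for all $1\le M<N$ and $1\le K\le D$ (Theorem 5). For $K<D$, the optimal delay law is unique and its bias is the root of a monotone equation. The case $K=1$ is the uniqueness theorem of [1].
- For fixed $N,M$, any $1\le K=K(D)\le D$ and $D\to\infty$, we show that the least loss probability is
$$
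(1+o(1))\binom{N-1}{M}\Big(\frac{\rho}{D}\Big)^M,
$$
where $\rho>1$ solves $K(\rho-1-\ln\rho)=M\ln D$ (Theorem 6).

### 1.3 Related work

The memoryless problem was treated by Bae [2] for $M=1$, by Bae, Choi and Alfa [3] for $D=1$ under a technical condition, and in general in [1]. Gong et al. [4] optimized time-varying transmission probabilities for deadline-constrained broadcasting, using the slot index and channel observations. Park and van der Schaar [5] studied protocols that remember past actions and feedback, and represented them by automata. Deterministic periodic schedules for MPR channels are studied in [6]. None of these works optimizes the SDP over all automata of a given size.

The absorption time of a finite Markov chain is said to have a phase-type law. Among continuous phase-type laws of given order and mean, the Erlang law has the least variance, by Aldous and Shepp [7], and is least in the convex order, by O'Cinneide [8]. Telek [9] solved the variance problem in discrete time. These comparisons fix the mean, which does not control the SDP: a rarely entered dormant state can change the mean arbitrarily while barely affecting the first $D$ slots.

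The closest finite-horizon results we know come from the steepest increase property [10], [11]. It gives $\mathbb E[T\mid T\le D]\le KD/(K+1)$ for a continuous phase-type variable $T$ of order $K$; see He et al. [12] for related moment bounds. This bound is tight only as $\mathbb P(T\le D)\to0$, whereas reliable access needs $\mathbb P(T\le D)$ close to one. Theorem 4 gives the exact bound at every value of this probability, and it implies both the bound just stated and the convex-order theorem. We are not aware of an earlier statement of it.

Our proof uses four classical tools: loop erasure [13], Feynman's parameter formula [14], exchangeability as in ballot theorems [15], and the beta–gamma identity. The idea of saving memory by counting randomly goes back to Morris [16].

Section 2 specifies the model. Section 3 determines the optimal automaton, and Section 4 derives the tradeoff between memory and reliability. Section 5 gives numerical values, and Section 6 concludes.

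## 2 System Model

We keep the channel and traffic of [1] and enlarge the class of access rules.

1. There are $N\ge2$ saturated users, and a packet lasts one slot. A packet is received if and only if at most $M-1$ other users transmit in its slot, where $1\le M<N$.
2. A packet leaves its queue when it is sent, or is discarded after $D$ slots at the head of the queue. The next packet takes its place in the following slot. There are no acknowledgements or retransmissions.
3. Each user runs a copy of the same automaton with $K$ states. In state $i$, it stays silent and moves to state $j$ with probability $Q_{ij}$, and it transmits with probability $1-\sum_jQ_{ij}$.
4. When a packet leaves, the state for the next packet is drawn from a law that may depend on the current state and on whether the packet was sent. The automaton has no other input. In particular, it cannot sense the channel or read the timer that discards packets. As in [1], coin tosses cost no memory.
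5. The users are independent. For each user, the Markov chain formed by its state and the age of its head packet is stationary.

The SDP is the expected number of a user's packets received per slot, divided by the expected number that leave its queue per slot.

## 3 Optimal Backoff Automaton

Let $\alpha$ be the law of the state in the first slot of a packet. Start the automaton from $\alpha$, ignore the deadline, and let $T\in\{1,2,\dots,\infty\}$ be the slot in which it transmits. We call any variable obtained in this way, from any $\alpha$ and any substochastic $K\times K$ matrix $Q$, a *$K$-state delay*. Put

$$
u:=\mathbb P(T\le D),\qquad v:=\mathbb E(D-T)^+=D-\mathbb E\min(T,D).
$$

Let $s$ be the probability that a given slot is the first slot of a packet. By stationarity, it is the $t$th slot of a packet with probability $s\,\mathbb P(T\ge t)$, for $1\le t\le D$. Summing over $t$ gives $s(D-v)=1$. Packets leave at rate $s$, and a user transmits in a given slot with probability $r=su$. By independence, its packets are received at rate $rf(r)$. Hence

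$$
\mathrm{SDP}=u\,f(r),\qquad r=\frac{u}{D-v}. \tag{2}
$$

*Remark 1:* For $K=1$ the delay is geometric with some parameter $\tau$. Then $r=\tau$, and (2) reduces to (1).

Since $f$ is strictly decreasing on $[0,1]$, we must first minimize $v$ for a given $u$.

Let $T_{k,p}$ be the delay of the $k$-state counter with bias $p$, with $T_{k,0}=\infty$. For $p>0$, let $Z_{k,p}:=T_{k,p}-k$ be the number of tails before the $k$th head. For $1\le k\le D$, put

$$
u_k(p):=\mathbb P(T_{k,p}\le D),\qquad v_k(p):=\mathbb E(D-T_{k,p})^+ .
$$

The map $u_k$ is an increasing bijection of $[0,1]$. We can therefore define a continuous function $\Psi_k$ on $[0,1]$ by

$$
\Psi_k(u_k(p))=v_k(p).
$$

Note that $\Psi_k(0)=0$ and $\Psi_D\equiv0$. We begin with two properties of these curves.

**Lemma 1.** *Let $1\le k<D$. Then*

1. *$\Psi_k$ is strictly increasing and strictly convex on $[0,1]$;*
2. *$\Psi_k(u)>\Psi_{k+1}(u)$ for $0<u\le1$.*

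*Proof.* For $t\ge k$, the probability $\mathbb P(T_{k,p}\le t)=\mathbb P(\mathrm{Bin}(t,p)\ge k)$ has derivative $k\binom tkp^{k-1}(1-p)^{t-k}$ in $p$. Since $v_k(p)=\sum_{t=k}^{D-1}\mathbb P(T_{k,p}\le t)$, we get, for $0<p<1$,

$$
\Psi_k'(u_k(p))=\binom Dk^{-1}\sum_{t=k}^{D-1}\binom tk(1-p)^{t-D}. \tag{3}
$$

This is positive and strictly increasing in $p$, which proves part 1.

For $u=1$, part 2 reads $D-k>D-k-1$. For $0<u<1$, choose $p,p'\in(0,1)$ with $u_k(p)=u_{k+1}(p')=u$, and let

$$
\Delta(t):=\mathbb P(T_{k+1,p'}\le t)-\mathbb P(T_{k,p}\le t).
$$

Then $\Delta(k-1)=\Delta(D)=0$, and $\Delta(t)\to0$ as $t\to\infty$. For $t\ge k$,

$$
R(t):=\frac{\mathbb P(T_{k+1,p'}=t)}{\mathbb P(T_{k,p}=t)}=c\,(t-k)\Big(\frac{1-p'}{1-p}\Big)^t
$$

with a constant $c>0$. Thus $R$ is log-concave, and hence unimodal.

Suppose that $\Delta(t_0)>0$ for some $t_0<D$. Then there are $t_1\le t_0<t_2\le D$ with $R(t_1)>1>R(t_2)$. Unimodality gives $R(t)<1$ for all $t\ge t_2$. So $\Delta$ strictly decreases after $D$, which contradicts $\Delta(D)=\lim_t\Delta(t)=0$.

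Hence $\Delta(t)\le0$ for $t<D$. Since also $\Delta(k)<0$, we obtain $\Psi_{k+1}(u)-\Psi_k(u)=\sum_{t=k}^{D-1}\Delta(t)<0$. ∎

The next lemma removes the transition graph from the problem. It shows that every automaton behaves like a mixture of counters in which each tail costs a random number of slots.

**Lemma 2.** *The law of a $K$-state delay is a mixture of the point mass at $\infty$ and laws of variables*

$$
k+\xi_1+\dots+\xi_Z. \tag{4}
$$

*Here $1\le k\le K$, the variable $Z$ is distributed as $Z_{k,p}$ for some $0<p\le1$, and $\xi_1,\xi_2,\dots$ are i.i.d. positive integers independent of $Z$. The values of $k$ and $p$ and the law of $\xi_1$ may vary between components.*

*Proof.* On the event $T<\infty$, consider the states occupied in slots $1,\dots,T$. Let $y_1$ be the first state, and let $y_{j+1}$ be the state that follows the last visit to $y_j$. Stop at the state $y_k$ whose last visit is in slot $T$. The states of the loop-erased path $y=(y_1,\dots,y_k)$ are distinct, so $k\le K$.

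The trajectories that give a fixed $y$ are obtained, each exactly once, as follows. For $j=1,\dots,k$, make any number of first-return loops at $y_j$ that avoid $y_1,\dots,y_{j-1}$. Then step to $y_{j+1}$, or transmit if $j=k$.

Let $g_{j\ell}$ be the total probability of the permitted loops of length $\ell\ge1$ at $y_j$, and let $g_j(z):=\sum_\ell g_{j\ell}z^\ell$. For $0<z<1$,

$$
\mathbb E\big[z^T;\ \text{the erased path is }y\big]=w_y\,z^k\prod_{j=1}^k\frac1{1-g_j(z)},
$$

where $w_y$ is the probability of following $y$ without loops and then transmitting. If $w_y>0$, then every $g_j(1)<1$, because the left side is at most one. In that case,

$$
\mathbb E[z^{T-k}\mid y]=\prod_{j=1}^k\frac1{A_j},\qquad A_j:=1+\sum_{\ell\ge1}\frac{g_{j\ell}}{1-g_j(1)}\,(1-z^\ell).
$$

Let $\omega$ be uniform on the simplex $\{\omega_j\ge0,\ \sum_j\omega_j=1\}$. Integrating $\exp(-\sum_jA_jx_j)$ over the positive orthant along rays gives Feynman's formula

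$$
\prod_{j=1}^k\frac1{A_j}=\mathbb E_\omega\Big(\sum_{j=1}^k\omega_jA_j\Big)^{-k}.
$$

For fixed $\omega$ we can write $\sum_j\omega_jA_j=1+a(1-G(z))$, where $0\le a<\infty$ and $G$ is the generating function of a law on the positive integers. With $p=1/(1+a)$, the generating function of $Z_{k,p}$ is $(1+a(1-z))^{-k}$. Therefore $(1+a(1-G(z)))^{-k}$ is the generating function of $\xi_1+\dots+\xi_Z$, where $\xi_1$ has generating function $G$. Mixing over $\omega$, over $y$ and over the event $T=\infty$ completes the proof. ∎

If tails cost more than one slot, fewer of them fit before the deadline. We now show that a counter allowed fewer tails does worse, even when its tails are stretched to fill all the available time.

**Lemma 3.** *Let $1\le k<D$, $d:=D-k$, $0<p<1$ and $Z=Z_{k,p}$. Put $W_0:=\mathbb P(Z=0)$, and $W_m:=\mathbb E(1-Z/m)^+$ for $m\ge1$. Then, for every integer $0\le m\le d$,*

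$$
d\,W_m\ge\Psi_k\big(\mathbb P(Z\le m)\big),
$$

*with equality if and only if $m=d$.*

*Proof.* For $m=d$, equality holds by the definition of $\Psi_k$.

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process. Let $X$ be an independent gamma variable of shape $k$ and unit scale, and put $x:=p/(1-p)$. Comparing generating functions shows that $Z$ can be realized as the number of points in $[0,X/x]$. Then $Z\le m$ exactly when $X<x\Gamma_{m+1}$.

Given $\Gamma_{m+1}$, the first $m$ points are distributed as $m$ independent uniform points of $[0,\Gamma_{m+1}]$. So, on the event $Z\le m$, the mean of $Z$ given $X$ and $\Gamma_{m+1}$ is $mX/(x\Gamma_{m+1})$. It follows that

$$
\mathbb P(Z\le m)=\mathbb P(X<x\Gamma_{m+1}),\qquad W_m\ge\mathbb E\Big(1-\frac{X}{x\Gamma_{m+1}}\Big)^+. \tag{5}
$$

The second relation is an equality for $m\ge1$. For $m=0$ it follows from the first.

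Now let $m<d$. The ratio $\beta:=\Gamma_{m+1}/\Gamma_{d+1}$ has the $\mathrm{Beta}(m+1,d-m)$ law and is independent of $(\Gamma_{d+1},X)$. Define $p_\beta$ by $p_\beta/(1-p_\beta)=x\beta$. Given $\beta$, the right sides of (5) are those that belong to the parameters $(d,p_\beta)$ in place of $(m,p)$. As $d\ge1$, they equal $u_k(p_\beta)$ and $v_k(p_\beta)/d$. Hence

$$
\mathbb P(Z\le m)=\mathbb E\,u_k(p_\beta),\qquad d\,W_m\ge\mathbb E\,\Psi_k\big(u_k(p_\beta)\big).
$$

The variable $u_k(p_\beta)$ is not constant and $\Psi_k$ is strictly convex. Jensen's inequality gives the claim with strict inequality. ∎

We can now prove the main inequality.

**Theorem 4.** *Let $1\le K\le D$ and let $T$ be a $K$-state delay. Choose $p$ so that $\mathbb P(T_{K,p}\le D)=\mathbb P(T\le D)$. Then*

$$
\mathbb E\min(T,D)\le\mathbb E\min(T_{K,p},D), \tag{6}
$$

*that is, $v\ge\Psi_K(u)$. If $K<D$ and $0<u<1$, equality holds if and only if $T$ has the law of $T_{K,p}$.*

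*Proof.* For $K=D$ the claim is $v\ge0$, so let $K<D$.

First suppose that $T$ is a single component (4), with $Z=Z_{k,p'}$ and $p'<1$. Put

$$
d:=D-k,\qquad S_j:=\xi_1+\dots+\xi_j,\qquad \nu:=\max\{j\ge0:S_j\le d\}.
$$

Then $0\le\nu\le d$, and $T\le D$ exactly when $Z\le\nu$.

The event $\{\nu=m\}=\{S_m\le d<S_m+\xi_{m+1}\}$ is symmetric in $\xi_1,\dots,\xi_m$. If $m\ge1$ and this event has positive probability, then

$$
\mathbb E[S_j\mid\nu=m]=\frac jm\,\mathbb E[S_m\mid\nu=m]\le\frac{jd}m,\qquad 0\le j\le m.
$$

Since $Z$ is independent of the $\xi_i$,

$$
\mathbb E[(D-T)^+\mid\nu=m]=\sum_{j=0}^m\mathbb P(Z=j)\big(d-\mathbb E[S_j\mid\nu=m]\big)\ge d\,W_m .
$$

For $m=0$ the left side equals $d\,W_0$. Moreover, $\mathbb P(T\le D\mid\nu=m)=\mathbb P(Z\le m)$.

Return to a general $T$, realized as the mixture of Lemma 2. Condition on the component and, for components with $p'<1$, also on $\nu$. Let $U$ be the conditional probability of $T\le D$, and let $V$ be the conditional mean of $(D-T)^+$. By the preceding bound and Lemmas 3 and 1,

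$$
V\ge\Psi_k(U)\ge\Psi_K(U). \tag{7}
$$

A component with $p'=1$ has $(U,V)=(1,D-k)$, so it also satisfies (7). The component at $\infty$ has $V=0=\Psi_K(U)$. Jensen's inequality now gives

$$
v=\mathbb EV\ge\mathbb E\,\Psi_K(U)\ge\Psi_K(\mathbb EU)=\Psi_K(u).
$$

Suppose that equality holds and $0<u<1$. Strict convexity gives $U=u$ almost surely, which excludes the component at $\infty$ and the components with $p'=1$. Both inequalities in (7) must also be equalities almost surely. By Lemma 1 this forces $k=K$, and by Lemma 3 it forces $\nu=d$.

As $d\ge1$ and $\xi_i\ge1$, the identity $\nu=d$ holds almost surely only if $\xi_i=1$ almost surely. Thus almost every component is the law of some $T_{K,p'}$, and $U=u$ gives $p'=p$. The converse is immediate. ∎

*Remark 2:* By (3), $\Psi_K'(0)=(D-K)/(K+1)$. Replacing $\Psi_K$ by its tangent at zero gives $\mathbb E[T\mid T\le D]\le K(D+1)/(K+1)$, the discrete form of the bound quoted in Section 1.3. The Appendix derives the continuous-time version of (6) and the convex-order theorem.

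It remains to choose the bias. Let $B$ be a $\mathrm{Bin}(D,p)$ variable with $p>0$. Wald's identity gives $p\,\mathbb E\min(T_{K,p},D)=\mathbb E\min(B,K)$. For the $K$-state counter, the quantities in (2) are therefore

$$
u=\mathbb P(B\ge K),\qquad r=r_K(p):=\frac{p\,\mathbb P(B\ge K)}{\mathbb E\min(B,K)}. \tag{8}
$$

For $0<r<1$ and $0<p<1$, define

$$
J_1(r):=-\frac{rf'(r)}{f(r)}=\frac{M\binom{N-1}{M}\big(\frac r{1-r}\big)^M}{\sum_{i=0}^{M-1}\binom{N-1}{i}\big(\frac r{1-r}\big)^i}
$$

and

$$
J_2(p):=1+r_K(p)\binom DK^{-1}\sum_{t=K}^{D-1}\binom tK(1-p)^{t-D}.
$$

Dividing the numerator and denominator of $J_1$ by $(r/(1-r))^M$ shows that $J_1$ increases strictly from $0$ to $\infty$. Let $\tau_1$ be the root of $J_1=1$. It maximizes $rf(r)$, so it is the optimal probability of [1] for $D=1$.

Write $\mathcal P_{K,D}$ for the supremum of the SDP over all $K$-state automata.

**Theorem 5.** *In the model of Section 2, the following hold for all $1\le M<N$.*

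1. *If $1\le K<D$, the equation*
$$
J_1(r_K(p))\,J_2(p)=1 \tag{9}
$$
*has a unique root $p^*$ in $(0,1)$. A $K$-state automaton attains $\mathcal P_{K,D}$ if and only if its delay has the law of $T_{K,p^*}$.*
2. *If $K\ge D$, then $\mathcal P_{K,D}$ is attained by the $D$-state counter with $p^D=\min\{1,D\tau_1\}$, and by no other bias of that counter.*
3. *$\mathcal P_{1,D}<\mathcal P_{2,D}<\dots<\mathcal P_{D,D}$.*

*Proof.* Let $K<D$. By (2) and Theorem 4, an automaton with $\mathbb P(T\le D)=u$ has SDP at most

$$
\Phi_K(u):=u\,f\Big(\frac u{D-\Psi_K(u)}\Big),
$$

and the counter with $u_K(p)=u$ attains this value. Differentiating and using (3), we obtain

$$
\frac{u\,\Phi_K'(u)}{\Phi_K(u)}=1-J_1(r_K(p))\,J_2(p),\qquad u=u_K(p)\in(0,1).
$$

By Lemma 1, $r_K(p)=u/(D-\Psi_K(u))$ increases strictly with $p$. Hence the left side of (9) is continuous and strictly increasing. It tends to $0$ as $p\to0$, and to $\infty$ as $p\to1$. So (9) has a unique root $p^*$, and $u_K(p^*)$ is the unique maximizer of $\Phi_K$.

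Since $f$ is strictly decreasing, an automaton is optimal exactly when $u=u_K(p^*)$ and $v=\Psi_K(u)$. The equality case of Theorem 4 proves part 1.

For any number of states, $v\ge0$ bounds the SDP by $\Phi_D(u)=uf(u/D)$, and the $D$-state counter with $p^D=u$ attains this bound. Since $u\Phi_D'(u)/\Phi_D(u)=1-J_1(u/D)$, part 2 follows.

Finally, Lemma 1 gives $\Phi_{K+1}(u)>\Phi_K(u)$ for $u>0$ and $K<D$, which proves part 3. ∎

Because the left side of (9) is increasing, $p^*$ can be computed by bisection.

*Remark 3:* The reduction to counters does not need identical users or the threshold channel. Let user $i$ have deadline $D_i$ and $K_i\le D_i$ states. Suppose that the reception probability of a packet depends only on the set of users transmitting in its slot, and does not increase when that set grows. Replace one user's automaton by the counter with the same $u$. Its own SDP is unchanged. By Theorem 4 its transmission rate does not increase, so no other user's SDP decreases.

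## 4 Tradeoff between Memory and Reliability

Theorem 5 reduces the search over automata to one scalar. We use this to find the least loss probability for long deadlines. Let $h(y):=y-1-\ln y$, which increases from $0$ to $\infty$ on $[1,\infty)$.

**Theorem 6.** *Fix $1\le M<N$. Let $D\to\infty$, with any $1\le K=K(D)\le D$, and let $\rho>1$ solve $K\,h(\rho)=M\ln D$. Then*

$$
1-\mathcal P_{K,D}=(1+o(1))\binom{N-1}{M}\Big(\frac\rho D\Big)^M. \tag{10}
$$

*Proof.* Put $b:=\binom{N-1}{M}$, so that $1-f(r)\sim br^M$ as $r\to0$. For every automaton,

$$
\max\{1-u,\ 1-f(r)\}\le1-uf(r)\le(1-u)+(1-f(r)). \tag{11}
$$

Since $h(\rho)\le M\ln D$, we have $\rho=O(\ln D)$. Fix $\theta>1$. The function $h(y)/y$ has derivative $y^{-2}\ln y$, so

$$
h(\theta y)\ge\theta\,h(y)\qquad\text{for }y\ge1. \tag{12}
$$

*Upper bound.* Use the counter with $p=\min\{1,\theta\rho K/D\}$. Since $\mathbb E\min(B,K)\ge Ku$, equation (8) gives $r\le p/K\le\theta\rho/D$.

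If $p=1$, then $u=1$. Otherwise $B$ has mean $\theta\rho K>K$, and the Chernoff bound together with (12) gives

$$
1-u\le e^{-Kh(\theta\rho)}\le D^{-\theta M}=o\big((\rho/D)^M\big).
$$

By (11),

$$
1-\mathcal P_{K,D}\le(1+o(1))\,b\,(\theta\rho/D)^M. \tag{13}
$$

*Lower bound.* By Theorem 5, it suffices to consider the optimal counter. Let $p$ be its bias. By (11) and (13),

$$
1-u\le D^{-M+o(1)}. \tag{14}
$$

Equations (2) and (8) give $r\ge u/D$ and $r\ge pu/K$. Thus $r\ge ux/D$, where $x:=\max\{1,pD/K\}$. We claim that $x>\rho/\theta$ for all large $D$.

Suppose instead that $y:=\rho/\theta\ge x$ along a subsequence. There $\rho\ge\theta$, so $h(\rho)/\rho\ge h(\theta)/\theta>0$. It follows that

$$
K\le yK\le\rho K=O(\ln D).
$$

Put $p':=yK/D$, so that $p\le p'<1$ for large $D$. Since $K$ and $Dp'$ are $O(\ln D)$,

$$
1-u\ge\mathbb P\big(\mathrm{Bin}(D,p')=K-1\big)=(1+o(1))\,\frac{e^{-yK}(yK)^{K}}{y\,K!}.
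$$

Using $K!\le e\,K^{K+1/2}e^{-K}$ and then (12), we get

$$
1-u\ge(1+o(1))\,\frac{e^{-Kh(y)}}{e\,y\sqrt K}\ge D^{-M/\theta-o(1)}.
$$

This contradicts (14) and proves the claim.

Since $u\to1$, we conclude that $r\ge(1-o(1))\rho/(\theta D)$. By (11) and the monotonicity of $f$,

$$
1-\mathcal P_{K,D}\ge(1-o(1))\,b\,\Big(\frac{\rho}{\theta D}\Big)^M.
$$

As $\theta>1$ was arbitrary, this and (13) prove (10). ∎

*Remark 4:* For fixed $N$ and $M$, Theorem 6 has three regimes.

- If $K=o(\ln D)$, then $\rho\sim M\ln D/K$. The loss is asymptotically $K^M$ times smaller than that of the best memoryless rule, so each bit of memory gains a factor $2^M$.
- If $K\sim c\ln D$ with $c>0$, the ratio of the loss to that of unlimited memory tends to $\rho_c^M$, where $\rho_c>1$ solves $h(\rho_c)=M/c$.
- This ratio tends to one if and only if $K/\ln D\to\infty$. Thus $\log_2\ln D+\omega(1)$ bits are necessary and sufficient to match a full slot counter, which uses about $\log_2D$ bits.

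## 5 Numerical Results

We take $N=20$, $M=5$ and $D=20$, for which the maximum memoryless SDP reported in [1] is $0.8595$. Table 1 evaluates (2) and (8) at the listed biases. These are round values rather than exact roots of (9), so the entries for $K<20$ are, up to rounding, lower bounds on $\mathcal P_{K,20}$. The last row is the optimum for unlimited memory. No simulation is involved.

**Table 1.** Counters for $N=20$, $M=5$ and $D=20$.

| States $K$ | Bias $p$ | Sent in time, $u$ | Transmission rate $r$ | SDP |
|---|---|---|---|---|
| 1 | 0.12 | 0.922 | 0.120 | 0.859 |
| 2 | 0.22 | 0.954 | 0.108 | 0.909 |
| 4 | 0.40 | 0.984 | 0.099 | 0.951 |
| 8 | 0.65 | 0.994 | 0.081 | 0.979 |
| 20 | 1 | 1 | 0.050 | 0.998 |

In this example memory reduces both causes of loss: a larger fraction of packets is sent in time, and the load falls. Three bits lower the loss from about $14\%$ to about $2\%$. The gain per bit is well below the limiting factor $2^M$, which applies when $D\to\infty$ with $N$ fixed.

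## 6 Conclusion

For independent saturated users that send each packet at most once and do not sense the channel, we have found the most reliable common access rule of every memory size. With $K\le D$ states, it transmits at the $K$th head of a coin whose bias is uniquely determined. For a fixed population and long deadlines, the least loss is given by (10).

The proof uses the fact that the automaton receives no input while a packet waits. Users that sense the channel can become correlated, so (2) no longer applies to them. Their best finite-state rule remains to be found.

## Appendix: Two Consequences of Theorem 4

*Continuous time.* Let $T$ be the absorption time of a continuous-time Markov chain started among its $K$ non-absorbing states. Let $D>0$ be real, and let $E$ be an Erlang variable of shape $K$ and rate $\lambda$ with $\mathbb P(E\le D)=\mathbb P(T\le D)\in(0,1)$. We show that

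$$
\mathbb E\min(T,D)\le\mathbb E\min(E,D).
$$

Observing the chain at multiples of $D/n$ shows that $\lceil nT/D\rceil$ is a $K$-state delay. For $n>K$, choose $p_n$ so that a $\mathrm{Bin}(n,p_n)$ variable $B_n$ satisfies $\mathbb P(B_n\ge K)=\mathbb P(T\le D)$. The Poisson limit theorem and monotonicity give $np_n\to\lambda D$. By (6) with deadline $n$ and Wald's identity,

$$
\mathbb E\min(T,D)\le\frac D{np_n}\,\mathbb E\min(B_n,K)\ \longrightarrow\ \frac1\lambda\,\mathbb E\min(\mathrm{Poi}(\lambda D),K)=\mathbb E\min(E,D).
$$

*Convex order.* Let $T$ be a $K$-state delay with mean $K/p$, where $0<p\le1$. We show that $\mathbb E(t-T)^+\ge\mathbb E(t-T_{K,p})^+$ for every integer $t$. As the means agree, this says that $T_{K,p}$ is smaller than $T$ in the convex order.

Suppose that the inequality fails at some $t$. Then $t>K$, and by continuity there is $0<p'<p$ with

$$
\mathbb E(t-T)^+\le\mathbb E(t-T_{K,p'})^+. \tag{15}
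$$

Apply Theorem 4 with deadline $t$. Since $\Psi_K$ is strictly increasing, we get $\mathbb P(T\le t)\le\mathbb P(T_{K,p'}\le t)$. Adding this to (15) yields (15) at $t+1$, and by induction at all later times. Hence $\mathbb E\min(T,t)\ge\mathbb E\min(T_{K,p'},t)$ for all large $t$. This gives $\mathbb ET\ge K/p'>K/p$, a contradiction.

Observing a continuous-time chain on finer and finer grids now recovers the theorems of [7] and [8].

## References

[1] Y. Zhang, Y.-H. Lo, F. Shu, and J. Li, "Optimal slotted ALOHA under delivery deadline constraint for multiple-packet reception," arXiv:1706.00350, 2017.

[2] Y. H. Bae, "Analysis of optimal random access for broadcasting with deadline in cognitive radio networks," *IEEE Commun. Lett.*, vol. 17, 2013.

[3] Y. H. Bae, B. D. Choi, and A. S. Alfa, "Achieving maximum throughput in random access protocols with multipacket reception," *IEEE Trans. Mobile Comput.*, vol. 13, 2014.

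[4] A. Gong, Y. Zhang, L. Deng, F. Liu, J. Li, and F. Shu, "Dynamic optimization of random access in deadline-constrained broadcasting," *IEEE Trans. Netw. Sci. Eng.*, vol. 10, 2023.

[5] J. Park and M. van der Schaar, "Medium access control protocols with memory," arXiv:0906.0531, 2009.

[6] Y.-L. Shih, Y.-H. Lo, Y. Zhang, and Y. Miao, "User-irrepressible sequences for multiple-packet reception," arXiv:2611.27248, 2026.

[7] D. Aldous and L. Shepp, "The least variable phase type distribution is Erlang," *Stochastic Models*, vol. 3, 1987.

[8] C. A. O'Cinneide, "Phase-type distributions and majorization," *Ann. Appl. Probab.*, vol. 1, 1991.

[9] M. Telek, "Minimal coefficient of variation of discrete phase type distributions," in *Proc. 3rd Int. Conf. Matrix-Analytic Methods in Stochastic Models*, 2000.

[10] C. A. O'Cinneide, "Phase-type distributions: open problems and a few properties," *Stochastic Models*, vol. 15, 1999.

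[11] R. Yao, "A proof of the steepest increase conjecture of a phase-type density," *Stochastic Models*, vol. 18, 2002.

[12] Q.-M. He, G. Horváth, I. Horváth, and M. Telek, "Moment bounds of PH distributions with infinite or finite support based on the steepest increase property," *Adv. Appl. Probab.*, vol. 51, 2019.

[13] G. F. Lawler and V. Limic, *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.

[14] R. P. Feynman, "Space-time approach to quantum electrodynamics," *Phys. Rev.*, vol. 76, 1949.

[15] L. Takács, *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley, 1967.

[16] R. Morris, "Counting large numbers of events in small registers," *Commun. ACM*, vol. 21, 1978.
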